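# Pairwise Fair and Community-preserving Clustering with Exact Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized clustering can give every small community a good chance of staying together. The known algorithms do this by letting cluster sizes fluctuate, which neither election districts nor schools allow. We show that any lottery over assignments that meets its capacities in expectation can be converted into one that meets them in every outcome. Each person keeps exactly the same assignment probabilities. The probability of splitting a community grows by a factor arbitrarily close to 1, plus a term nearly linear in the *leverage* of the population that the community spans. Leverage is an explicit weight on the points, with total at most $k-1$. The bound has no other dependence on the number of points or clusters, and it is tight up to logarithmic factors. The theorem combines Kleinberg–Tardos rounding with Birkhoff–von Neumann rounding and extends to demographic quotas. We also give a pairwise fair and community-preserving algorithm for capacitated $k$-center.

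## 1 Introduction

When the points being clustered are people, it matters who shares a cluster with whom. A neighborhood divided among several election districts loses influence, and children sent to different schools lose their common ties. Brubach et al. (2020) formalized this concern through *pairwise fairness* and *community preservation*, which require that a nearby pair, or a set of small diameter, is rarely split. They achieved both for $k$-center by enlarging the clusters at random.

Both motivating applications impose a requirement that this approach cannot meet. Districts must have equal populations, and schools have fixed numbers of seats. Brubach et al. left the capacitated problem open, together with the trade-off between their notions and group fairness.

The two standard rounding tools each solve half of the problem. Correlated rounding sends similar people to the same cluster, but it controls cluster sizes only in expectation. Birkhoff–von Neumann rounding makes the sizes exact, but it may scatter every community. Some conflict is unavoidable, since $n$ identical people cannot all stay together when a cluster has only $n/k$ seats. We ask how much of the cost of exactness any one community has to bear.

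A natural guess is its population divided by the size of a cluster. This is wrong when assignment probabilities must be respected. If a village is the only place whose residents can attend either of two schools, then exact enrollments can force it to be split every time. The answer depends on how easily the rest of the population can compensate for the community's choice. We measure this with an electrical network on the clusters.

### 1.1 Definitions and Preliminaries

**Lotteries.** Let $U$ be a set of $n$ points. A *lottery* is a random map $\chi:U\to[k]$. Its *marginals* are $x_{ui}=\Pr[\chi(u)=i]$, and its *expected loads* are $m_i=\sum_u x_{ui}$. We write $x_u\in\mathbb R^k$ for the marginal vector of $u$.

**Communities and hulls.** A *community* is any nonempty $S\subseteq U$, and an assignment *splits* $S$ if it is not constant on $S$. Pairwise fairness is the case $|S|=2$. Communities are not part of the input. Given a linear order on $U$, the *hull* $H(S)$ is the smallest interval containing $S$. In a metric space we will choose a random order that gives small communities small hulls. We write $B(u,s)$ for the points of $U$ within distance $s$ of $u$.

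**Leverage.** For a pair of clusters $e=\{i,j\}$ with $i<j$, put $p_{ue}=x_{ui}x_{uj}$ and $b_e=\mathbf 1_i-\mathbf 1_j$. Let $E$ be the set of pairs with $\sum_u p_{ue}>0$, and let $V=\operatorname{span}\{b_e:e\in E\}$. We assume $E\neq\emptyset$, since otherwise $\chi$ is deterministic. For $\mu\in[0,1]^U$ and $r\in\mathbb R^E_{>0}$, define
$$W_e(\mu)=\sum_u\mu_up_{ue},\qquad L(\mu,r)=\sum_{e\in E}\frac{W_e(\mu)}{r_e}\,b_eb_e^{\top}.$$
We regard these Laplacians as operators on $V$. By Lemma 5, there is a unique positive vector $\rho$ with
$$b_e^{\top}L(\mathbf 1,\rho)^{-1}b_e=\rho_e^2\qquad\text{for all }e\in E.$$
The *leverage* of $u$ is $\lambda_u=\sum_e p_{ue}\rho_e$, and $\lambda(J)=\sum_{u\in J}\lambda_u$.

The total leverage is $\dim V\le k-1$. For example, if everyone has the same marginals, then $\lambda(J)\le |J|/(n/k)$, which is the natural guess above.

**Computation.** A lottery is given by its marginals and by a routine that samples it conditioned on an event $\chi(u)=i$. Such a routine is immediate for an explicit list of outcomes. *Efficient* means that the expected number of arithmetic operations and calls to the routine is polynomial in $n$, $k$, $1/\gamma$ and $\log(1/x_{\min})$. Here $\gamma$ is the parameter of Theorem 1 and $x_{\min}$ is the least positive marginal.

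### 1.2 Related Work

The algorithm of Brubach et al. (2020) starts from a clustering of radius $R$. It returns one of radius $O(R\log k)$, with high probability, that splits each set of diameter $D$ with probability $O(D/R)$. Brubach et al. (2021) handle general pairwise constraints and other objectives using the rounding of Kleinberg and Tardos (2002). Munagala and Sankar (2024) study two-sided separation bounds in planar graphs. None of these works constrains cluster sizes. Chen, Munagala and Sankar (2026) bound separation probabilities away from one for a variant of the balanced spanning tree distribution on grids with two districts.

The Birkhoff–von Neumann theorem and dependent rounding (Gandhi et al., 2006) preserve marginals and loads but promise no cohesion. The closest work to ours is that of Ashlagi and Shi (2014), who asked for a capacity-feasible lottery with given marginals that keeps neighbors together. They analyze a large-market limit, prove that maximizing cohesion is NP-hard, and give a heuristic for finite markets.

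Other approaches relax one of the exact requirements. Bronfman et al. (2018) keep couples together by perturbing the marginals. Algorithms for balanced and capacitated metric labeling (Naor and Schwartz, 2005; Andrews et al., 2011) in general exceed the capacities. In correlated rounding on the hypersimplex (Anari, Haqi and Ma, 2026), the cardinality constraint applies within each rounded vector, whereas capacities tie different vectors together.

Several ingredients of our proofs have earlier sources. The numbers $W_e(\mathbf 1)\rho_e$ are $\ell_1$ Lewis weights (Lewis, 1978), and the iteration in Lemma 5 is that of Cohen and Peng (2015). Rounding by a martingale that preserves linear constraints goes back at least to Deville and Tillé (2004). Controlling an inverse matrix in expectation while its terms are deleted is in the spirit of Dereziński and Warmuth (2018). Section 3 uses random hierarchies (Arora, 1998; Fakcharoenphol, Rao and Talwar, 2004) and the standard cancellation of cycles in a transportation plan.

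### 1.3 Our Contributions

Let $\Phi(z)=z\,(3+\ln(1/z))^3$ for $0<z\le1$, with $\Phi(0)=0$ and $\Phi(z)=27$ for $z>1$. This function is nondecreasing. All constants hidden by $O(\cdot)$ are absolute.

**Theorem 1.** *For every lottery $\chi$, every order on $U$ and every $\gamma\in(0,1]$, one can efficiently sample a lottery $\phi$ with the following properties.*

*(a) $\Pr[\phi(u)=i]=x_{ui}$ for all $u$ and $i$.*

*(b) In every outcome, cluster $i$ receives $\lfloor m_i\rfloor$ or $\lceil m_i\rceil$ points.*

*(c) For every community $S$,*
$$\Pr[\phi\text{ splits }S]\le(1+\gamma)\Pr[\chi\text{ splits }S]+O(\gamma^{-2})\,\Phi\big(\lambda(H(S))\big).$$

*(d) For every community $S$ and every set $\mathcal E$ of maps $S\to[k]$,*
$$\Pr[\phi|_S\in\mathcal E]\ge(1-\gamma)\Pr[\chi|_S\in\mathcal E]-O(\gamma^{-2})\,\Phi\big(\lambda(H(S))\big).$$

By (a), the conversion does not change the maximum radius or the expected $k$-median or $k$-means cost for fixed centers. By (d), it nearly preserves the entire joint distribution on every interval of small leverage.

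Choosing $\chi$ and the order appropriately gives the first corollary.

**Corollary 2.** *Every fractional assignment $x$ can be efficiently rounded so that (a) and (b) hold and, for all $u,v$,*
$$\Pr[\phi(u)\ne\phi(v)]\le(1+\gamma)\|x_u-x_v\|_1+O(\gamma^{-2})\,\Phi\big(\lambda(H(\{u,v\}))\big).$$
*If $U\subset\mathbb R^2$, a random order makes the additive term here and in Theorem 1 at most $O(\gamma^{-2}D/\delta)$. This holds for every community of diameter at most $D$ that has a member $u$ with $\lambda(B(u,s))\le(s/\delta)^2$ for all $s\ge D$.*

The second corollary concerns group fairness.

**Corollary 3.** *Suppose $U$ is partitioned into $g$ groups. One can efficiently sample a lottery $\phi$ with the marginals of $\chi$ in which the number of members of each group in each cluster is always the floor or ceiling of its expectation. For every community $S$,*
$$\Pr[\phi\text{ splits }S]\le\Pr[\chi\text{ splits }S]+\gamma+O(\gamma^{-2})\,\Phi\big(\lambda(H(S))\big),$$
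*where leverage is computed within each group and has total at most $g(k-1)$.*

In capacitated $k$-center no marginals are prescribed. A separate and simpler argument then replaces leverage by population.

**Theorem 4.** *Given a clustering of radius $R$ into $k\ge2$ clusters of at least $m$ points each, one can sample in polynomial time a clustering with the same centers and exactly the same sizes, with the following guarantees. Let $S$ be any community of diameter at most $D$, and let $u\in S$.*

*(i) In any metric, the radius is $O(R\log k)$ with high probability. If $|B(u,s)|\le ms/\delta$ for all $s\ge D$, then $S$ is split with probability $O(\log n)\,D/\delta$.*

*(ii) In the plane, the radius is always $O(R)$. If $|B(u,s)|\le m(s/\delta)^2$ for all $s\ge D$, then $S$ is split with probability $O(D/\delta)$.*

The algorithms do not know $\delta$, so each community receives the guarantee that corresponds to its own local density. A center need not be assigned to its own cluster.

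Section 4 gives three lower bounds. A term linear in the leverage is necessary in Theorem 1, an additive term such as $\gamma$ is necessary in Corollary 3, and the factor $\log n$ is necessary in Theorem 4(i).

## 2 The Fair Rounding Algorithm

The algorithm repeatedly assigns a short random interval of the remaining population according to the input lottery. This disturbs the expected loads. An electrical flow restores them by slightly tilting the odds of everyone who remains. The main task is to show that, although the supply of compensating points shrinks, the expected weight of each point stays within a constant factor of its initial leverage.

We begin with the leverage itself.

**Lemma 5.** *The vector $\rho$ exists and is unique. Moreover, $\lambda(U)=\dim V$ and $\min_e\rho_e\ge2/n$. One can efficiently compute $r$ with $\rho\le r\le2\rho$ and $b_e^{\top}L(\mathbf 1,r)^{-1}b_e\le r_e^2$ for all $e$.*

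*Proof.* Let $F(r)_e=(b_e^{\top}L(\mathbf 1,r)^{-1}b_e)^{1/2}$. The map $F$ is monotone and $F(cr)=\sqrt c\,F(r)$. It therefore contracts the complete metric $\max_e|\ln(r_e/r'_e)|$ by a factor $1/2$ and has a unique fixed point $\rho$.

The constant vector $r$ with entries $\max_eF(\mathbf 1)_e^2$ satisfies $F(r)\le r$. Its iterates keep this property and decrease to $\rho$, halving their distance to it each time.

Next, $\lambda(U)=\sum_e(W_e(\mathbf 1)/\rho_e)\rho_e^2=\operatorname{tr}\big(L(\mathbf 1,\rho)^{-1}L(\mathbf 1,\rho)\big)=\dim V$. Finally, $\sum_eW_e(\mathbf 1)\le n/2$ gives $L(\mathbf 1,\rho)\preceq(n/\rho_{\min})I$, so $\rho_{\min}^2\ge2\rho_{\min}/n$. ∎

### 2.1 Assigning one batch

For $a\in(-1,1)^E$ and $e=\{i,j\}$ with $i<j$, write $a_{ij}=a_e$ and $a_{ji}=-a_e$. Put $a_{ii}=0$.

The *tilted lottery* $\chi_a$ draws independent copies $\chi',\chi''$ of $\chi$. With probability $1-\gamma$ it returns $\chi'$. Otherwise it draws a single uniform $\zeta\in[-1,1]$. A point $u$ with $(\chi'(u),\chi''(u))=(i,j)$ then goes to $i$ if $\zeta\le a_{ij}$, and to $j$ if not. The marginals of $\chi_a$ are
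$$x_u(a)=x_u+\gamma\sum_ep_{ue}a_eb_e,\qquad\text{so}\qquad x_u(a)\le2x_u. \tag{1}$$
A community that is split by neither copy is not split by $\chi_a$. Hence, for every $a$,
$$\Pr[\chi_a\text{ splits }S]\le(1+\gamma)\Pr[\chi\text{ splits }S],\qquad \Pr[\chi_a|_S\in\mathcal E]\ge(1-\gamma)\Pr[\chi|_S\in\mathcal E]. \tag{2}$$

A rare outcome of $\chi_a$ could disturb the loads too much to be corrected. We will apply such outcomes to only part of a batch, and use them correspondingly more often.

Given $r\in\mathbb R^E_{>0}$, put $\ell_u=\sum_ep_{ue}r_e$. Points are treated as divisible until the last step. An interval of length zero counts as fully covered by a window that contains it, and as uncovered otherwise.

**Lemma 6.** *Let $\nu\in[0,1]^U$ satisfy $\sum_u\nu_u\ell_u\le\theta$. One can efficiently sample probability vectors $y_u\in\mathbb R^k$ such that:*

*(i) $\mathbb E\,y_u=x_u(a)$ for every $u$;*

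*(ii) always, $\sum_u\nu_u\sum_{i\ne j}y_{ui}x_{uj}r_{ij}\le16\theta$, where the inner sum is over ordered pairs;*

*(iii) for every $S$ and every set $\mathcal B$ of maps $S\to[k]$, the probability that $(y_u)_{u\in S}$ is nonintegral or represents a map in $\mathcal B$ is at most*
$$\Pr[\chi_a|_S\in\mathcal B]+\frac1\theta\sum_{u\in H(S)}\nu_u\ell_u .$$

*Proof.* Let $P$ be the law of $\chi_a$. For $i$ in the support of $x_u$, put $c_u(i)=\nu_u\sum_{j\ne i}x_{uj}r_{ij}$. For an outcome $\omega$, put $c_J(\omega)=\sum_{u\in J}c_u(\omega(u))$. By (1),
$$\mathbb E_P\,c_J\le4\sum_{u\in J}\nu_u\ell_u .$$
Call $\omega$ *heavy* if $c_U(\omega)>8\theta$, and *light* otherwise. By Markov's inequality, $P(\text{light})\ge1/2$.

Draw $\omega_0$ from $P$ conditioned on being light. Independently, let $\omega_1$ equal each heavy outcome $\omega$ with probability $P(\omega)c_U(\omega)/(8\theta)$. These probabilities sum to at most $1/2$. With the remaining probability there is no $\omega_1$, and we set $f_u=0$ for all $u$.

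If there is an $\omega_1$, place the points in order around a circle, giving $u$ an interval of length $c_u(\omega_1(u))$. Choose a uniformly random arc of length $8\theta$, and let $f_u$ be the fraction of $u$'s interval that it covers. In either case, set
$$y_u=f_u\mathbf 1_{\omega_1(u)}+(1-f_u)\mathbf 1_{\omega_0(u)}.$$

For each heavy $\omega$ we have $\mathbb E[f_u\mathbf 1\{\omega_1=\omega\}]=P(\omega)$. Consequently $\mathbb E[1-f_u]=P(\text{light})$, and $\mathbb E[(1-f_u)\mathbf 1\{\omega_0=\omega\}]=P(\omega)$ for each light $\omega$. These two identities prove (i). Each of $\omega_0$ and $\omega_1$ contributes at most $8\theta$ to the sum in (ii).

An endpoint of the arc lands in the stretch occupied by $H(S)$ with probability at most
$$\sum_{\omega\text{ heavy}}P(\omega)\frac{c_U(\omega)}{8\theta}\cdot\frac{2c_{H(S)}(\omega)}{c_U(\omega)}\le\frac1\theta\sum_{u\in H(S)}\nu_u\ell_u .$$
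Otherwise $f$ is identically $0$ or identically $1$ on $S$, so all of $S$ follows one outcome. Apply the two identities to any one $u\in S$. They show that $S$ follows a given $\omega$ in this way with probability at most $P(\omega)$. Summing over $\omega$ with $\omega|_S\in\mathcal B$ proves (iii).

We sample $\omega_0$ by rejection. For $\omega_1$, choose a pair $(u,i)$ with probability $x_{ui}(a)c_u(i)/(8\theta)$, or no pair with the remaining probability. Then sample $\chi_a$ conditioned on $\chi_a(u)=i$, and discard the result if it is light. To obtain this conditional sample, first draw $\chi'(u)$, $\chi''(u)$ and the coins from their explicit conditional law, and then call the given routine twice. ∎

### 2.2 Restoring the loads

The state of the algorithm consists of unassigned masses $\mu_u\in[0,1]$, assigned parts $z_u\in\mathbb R^k_{\ge0}$ of total $1-\mu_u$, a tilt $a$, a positive vector $r$, and a clock $\tau$. Put
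$$X_u=z_u+\mu_ux_u(a),\qquad \sigma_e=1-a_e^2,\qquad L=L(\mu,r),\qquad\Lambda(J)=\sum_{u\in J}\mu_u\ell_u .$$
We maintain the following invariant:
$$L\text{ is positive definite on }V,\quad\text{and}\quad|a_e|<1,\quad b_e^{\top}L^{-1}b_e\le(\sigma_er_e)^2\quad\text{for all }e\in E. \tag{3}$$

Define
$$v_e=\frac{L^{-1/2}b_e}{\sigma_er_e},\qquad w_e(\nu)=W_e(\nu)\sigma_e^2r_e,\qquad K(\nu)_{ef}=w_f(\nu)\langle v_e,v_f\rangle^2 .$$
Under (3) we have $|v_e|\le1$ and $\sum_ew_e(\mu)v_ev_e^{\top}=I$. Therefore the row sums of $K(\mu)$ are at most $1$, and $\Lambda(U)\ge\sum_ew_e(\mu)\ge\dim V\ge1$.

Let $\varepsilon_0=10^{-6}$. Let $T^*=\max\{0,\ln(1/\lambda_{\min})\}$, where $\lambda_{\min}$ is the least positive leverage. Products, squares and inequalities of vectors in $\mathbb R^E$ are taken coordinatewise.

> **Algorithm 1 (ExactRound)**
>
> **Step 1.** Set $\mu=\mathbf 1$, $z=0$, $a=0$ and $\tau=0$. Take $r$ from Lemma 5.
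>
> **While** $\tau<T^*$, perform a *round* consisting of Steps 2–6.
>
> **Step 2.** Put $\varepsilon=\varepsilon_0/(1+\tau)^2$, $\theta=\gamma^2\varepsilon$ and $\eta=\theta/(\Lambda(U)+\theta)$. Lay out the points in order on $[0,\Lambda(U)]$, giving $u$ length $\mu_u\ell_u$. Choose a window of length $\theta$ whose left end is uniform in $[-\theta,\Lambda(U)]$. Let $\nu_u$ be $\mu_u$ times the covered fraction of $u$'s interval.
>
> **Step 3.** Sample $y$ by Lemma 6. Put $z'_u=z_u+\nu_uy_u$, $\mu'=\mu-\nu$ and $q=\sum_u\nu_u(y_u-x_u(a))$.
>
> **Step 4.** With $A=\sum_ew_e(\nu)v_ev_e^{\top}$, put
> $$t_e=\gamma^{-1}v_e^{\top}(I-A)^{-1}L^{-1/2}q,\qquad a'_e=a_e-\sigma_et_e .$$
>
> **Step 5.** With $K=K(\mu)$, $K'=K(\mu')$ and $\kappa_e=v_e^{\top}Av_e$, put
> $$\alpha=-4(2I-K')^{-1}(at),\qquad h=(1+4\varepsilon)\kappa+11t^2+2\alpha^2+8K\alpha^2,$$
> $$\beta=\big((2-6\varepsilon)I-(1+24\varepsilon)K\big)^{-1}h,\qquad r'_e=\frac{r_e}{1-\alpha_e-\beta_e}.$$
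>
> **Step 6.** Replace the state by $(\mu',z',a',r',\tau+\eta)$.
>
> **Step 7.** After the last round, apply dependent rounding to $X$ and output the result $\phi$.

Step 7 uses the following theorem of Gandhi et al. (2006). A fractional assignment can be rounded in polynomial time so that its marginals are preserved and every load is rounded to its floor or ceiling.

In the next three lemmas we fix a state satisfying (3), and expectations are over one round. Step 2 ensures that $\sum_u\nu_u\ell_u\le\theta$ and $\mathbb E\,\nu=\eta\mu$. Hence
$$A\succeq0,\qquad\operatorname{tr}A\le\theta\le\varepsilon,\qquad\mathbb E\,A=\eta I. \tag{4}$$

We first show that the tilt is exact, unbiased and small.

**Lemma 7.** *A round preserves $\sum_uX_u$ and satisfies $\mathbb E\,X'_u=X_u$. Moreover,*
$$\mathbb E[t_e\mid\nu]=0,\qquad|t_e|\le64\varepsilon,\qquad\mathbb E\,t_e^2\le1024\,\varepsilon\eta .$$

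*Proof.* We have $y_u-x_u(a)=\sum_{i\ne j}y_{ui}x_{uj}(a)(\mathbf 1_i-\mathbf 1_j)$, so $q\in V$. Step 3 changes $\sum_uX_u$ by $q$. Since $\sum_ew_e(\mu')v_ev_e^{\top}=I-A$, Step 4 changes it by
$$-\gamma\sum_eW_e(\mu')\sigma_et_eb_e=-L^{1/2}\Big(\sum_ew_e(\mu')v_ev_e^{\top}\Big)(I-A)^{-1}L^{-1/2}q=-q .$$

Lemma 6(i) gives $\mathbb E[q\mid\nu]=0$, and hence $\mathbb E[t\mid\nu]=0$. As $x_u(\cdot)$ is affine, $\mathbb E[X'_u\mid\nu]=X_u$.

By (3), $|L^{-1/2}b_e|\le r_e$. Together with (1) and Lemma 6(ii), this gives $|L^{-1/2}q|\le32\theta$. Since $\|(I-A)^{-1}\|\le2$, we obtain $|t_e|\le64\theta/\gamma\le64\varepsilon$.

For any $c\in V$, Cauchy–Schwarz, (1) and Lemma 6(ii) give
$$\langle c,q\rangle^2\le64\theta\sum_u\nu_u\sum_{i\ne j}y_{ui}x_{uj}\frac{(c_i-c_j)^2}{r_{ij}} .$$
Using $\mathbb E[y_u\mid\nu]\le2x_u$, we get $\mathbb E[\langle c,q\rangle^2\mid\nu]\le256\,\theta\,c^{\top}L(\nu,r)c$ for every $c$ determined by $\nu$. Take $c=L^{-1/2}(I-A)^{-1}v_e$ and note that $L(\nu,r)=L^{1/2}AL^{1/2}$. Then
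$$\mathbb E[t_e^2\mid\nu]\le256\,\varepsilon\,v_e^{\top}(I-A)^{-1}A(I-A)^{-1}v_e\le1024\,\varepsilon\,\kappa_e .$$
Finally, $\mathbb E\,\kappa_e\le\eta$ by (4). ∎

Next we check that Step 5 restores the invariant.

**Lemma 8.** *We have $|\alpha_e|\le256\varepsilon$ and $0\le\beta_e\le3\varepsilon$, and the new state satisfies (3).*

*Proof.* Entrywise, $0\le K'\le K$, and $K$ has row sums at most $1$. Expanding in geometric series shows that the two inverses in Step 5 are entrywise nonnegative. Their row sums are at most $1$ and $1/(1-30\varepsilon)$, respectively.

Thus $|\alpha_e|\le256\varepsilon$. Since $\kappa_e\le\varepsilon$, the choice of $\varepsilon_0$ gives $0\le h_e\le2\varepsilon$, and so $0\le\beta_e\le3\varepsilon$. The vector $g=\alpha+\beta$ therefore satisfies
$$g^2\le2\alpha^2+6\varepsilon\beta. \tag{5}$$

Direct calculation gives $\sigma'=\sigma(1+\xi)$, where $\xi=2at-\sigma t^2$. As $|\xi_e|\le3|t_e|<1$, we have $|a'_e|<1$. Also,
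$$L(\mu',r')=L^{1/2}(I-A-G)L^{1/2},\qquad\text{where }G=\sum_ew_e(\mu')g_ev_ev_e^{\top}.$$
Here $\|A+G\|\le260\varepsilon\le1/2$, so the new Laplacian is positive definite on $V$. It remains to prove that
$$v_e^{\top}(I-A-G)^{-1}v_e\le\Big(\frac{1+\xi_e}{1-g_e}\Big)^2. \tag{6}$$

Let $M$ be the matrix with rows $\sqrt{w_e(\mu')}\,v_e^{\top}$. Then $G=M^{\top}\operatorname{diag}(g)M$ and $\|M\|\le1$, so $G^2\preceq M^{\top}\operatorname{diag}(g^2)M$. We also have $A^2\preceq\varepsilon A$ and
$$(I-A-G)^{-1}\preceq I+A+G+2(A+G)^2\preceq I+A+G+4A^2+4G^2 .$$
Hence the left side of (6) is at most the $e$-th coordinate of
$$1+(1+4\varepsilon)\kappa+K'g+4Kg^2 .$$

For the right side, use $Q^2\ge2Q-1$, then $1/(1-g)\ge1+g$, and then $2\xi g\ge-9t^2-g^2$. It is at least the $e$-th coordinate of
$$1+2g+2\xi+2\xi g\ \ge\ 1+2g+4at-11t^2-g^2 .$$

By the definition of $\alpha$, we have $(2I-K')g+4at=(2I-K')\beta\ge(2I-K)\beta$. So (6) follows from
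$$(2I-K)\beta\ \ge\ (1+4\varepsilon)\kappa+11t^2+g^2+4Kg^2 .$$
By (5), the right side is at most $h+6\varepsilon\beta+24\varepsilon K\beta$. By the definition of $\beta$, this equals the left side. ∎

The following cancellation is what makes the final bound independent of $n$ and $k$. In expectation, a round removes an $\eta$ fraction of each point and raises each $r_e$ by at most essentially the same fraction.

**Lemma 9.** *For every $J\subseteq U$, $\ \mathbb E\,\Lambda'(J)\le(1+O(\varepsilon\eta))\,\Lambda(J)$.*

*Proof.* The matrix $K'$ is determined by $\nu$, so $\mathbb E[\alpha\mid\nu]=0$. By Cauchy–Schwarz,
$$\alpha^2\le16(2I-K')^{-1}t^2\le16(2I-K)^{-1}t^2 .$$
Since $K$ is fixed by the current state, Lemma 7 gives $\mathbb E\,\alpha_e^2=O(\varepsilon\eta)$. It follows that $\mathbb E\,h_e\le(1+O(\varepsilon))\eta$ for all $e$, and then that $\mathbb E\,\beta_e\le(1+O(\varepsilon))\eta$. By (5), $\mathbb E\,g_e^2=O(\varepsilon\eta)$.

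Now use $1/(1-g_e)\le1+g_e+2g_e^2$, together with $\mu'_u\le\mu_u$ and $\beta_e\ge0$:
$$\frac{\mathbb E[\mu'_ur'_e]}{r_e}\le\mathbb E[\mu'_u(1+\alpha_e)]+\mu_u\,\mathbb E[\beta_e+2g_e^2]\le\mu_u(1-\eta)+\mu_u(1+O(\varepsilon))\eta .$$
Multiply by $p_{ue}r_e$ and sum over $e\in E$ and $u\in J$. ∎

We now sum over rounds.

**Lemma 10.** *For every $J\subseteq U$ and $T\ge0$,*
$$\mathbb E\sum_{\text{rounds starting at }\tau<T}\eta\,\Lambda(J)=O\big((1+T)\lambda(J)\big).$$

*Proof.* By Lemma 9, for a suitable constant $C$, the process $\Lambda(J)\exp(-C\sum\varepsilon\eta)$ is a nonnegative supermartingale, where the sum is over earlier rounds. It starts at a value of at most $2\lambda(J)$. Since $\eta\le1$, the sum never exceeds $4\int_0^\infty\varepsilon_0(1+s)^{-2}ds=4\varepsilon_0$.

Fix $s\ge0$. The value $\eta$ is known at the start of its round, so the index of the round with $\tau\le s<\tau+\eta$ is a stopping time. By optional stopping, the value of $\Lambda(J)$ at the start of that round has expectation $O(\lambda(J))$. Here the value is taken to be zero if there is no such round. Integrate over $s\in[0,T+1]$. ∎

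**Proof of Theorem 1.** In every round, $\eta\Lambda(U)\ge\theta/2\ge\gamma^2\varepsilon_0/(2(1+T^*)^2)$. By Lemma 10, the expected number of rounds is $O(k\gamma^{-2}(1+T^*)^3)$. Lemma 5 gives $\lambda_{\min}\ge2x_{\min}^2/n$, so the algorithm is efficient.

By Lemma 7, $X$ is a bounded martingale of fractional assignments that starts at $x$ and has constant loads. Step 7 then gives (a) and (b).

Fix $S$, and let $J=H(S)$. If $\lambda(J)=0$, the points of $S$ have deterministic assignments, and (c) and (d) follow from (a). If $\lambda(J)\ge1$, both are trivial. Otherwise put $T=\ln(1/\lambda(J))\le T^*$.

Let $\mathcal B$ be a set of maps $S\to[k]$ with $\Pr[\chi_a|_S\in\mathcal B]\le\pi$ for all $a$. We claim that
$$\Pr[\phi|_S\in\mathcal B]\le\pi+O(\gamma^{-2})(1+T)^3\lambda(J). \tag{7}$$
By (2), this gives (c) when $\mathcal B$ is the set of nonconstant maps, and (d) when $\mathcal B$ is the complement of $\mathcal E$.

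Call $S$ *untouched* while $\mu_u=1$ for all $u\in S$. A round touches an untouched $S$ with probability at least $\eta$. This has two consequences:

- The expected sum of $\eta$ over the rounds that begin with $S$ untouched is at most $1$.
- The process $e^{\tau}\mathbf 1\{S\text{ untouched}\}$ is a supermartingale. So $S$ is still untouched when the clock first reaches or passes $T$ with probability at most $e^{-T}=\lambda(J)$.

Call a round *bad* if it is the first to touch $S$ and it does not leave $(z_u)_{u\in S}$ equal to a complete integral assignment outside $\mathcal B$. If the first round to touch $S$ is not bad, then $\phi|_S\notin\mathcal B$, because no later step changes an integral assignment.

Consider a round that begins with $S$ untouched. An endpoint of the window lands in the stretch occupied by $J$ with probability at most $2\eta\Lambda(J)/\theta$. Otherwise the window can touch $S$ only by covering all of $J$, which has probability at most $\eta$. In that case, Lemma 6(iii) bounds the conditional probability of a bad round by $\pi+\Lambda(J)/\theta$. The round is therefore bad with probability at most
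$$\eta\pi+3\eta\Lambda(J)/\theta .$$

Sum this over the rounds that begin before time $T$ with $S$ untouched. In these rounds $\theta\ge\gamma^2\varepsilon_0/(1+T)^2$. The two consequences above and Lemma 10 now give (7). ∎

**Proof of Corollary 3.** Relabel $\chi(u)$ as the pair consisting of $\chi(u)$ and the group of $u$. Apply Theorem 1 with these $gk$ labels. No pair in $E$ joins labels of different groups, so the leverage is computed separately in each group and has total at most $g(k-1)$. Use (d) for the event that the labels of $S$ all have the same first coordinate. ∎

## 3 Communities in metric spaces

We first construct the orders.

**Lemma 11.** *One can sample in polynomial time an order on $U$ with the following property. If $S$ has diameter at most $D$ and $u\in S$, then $Z=\max_{v\in H(S)}d(u,v)$ satisfies $\mathbb E Z=O(D\log n)$. In the plane one can instead ensure that $\Pr[Z>s]\le6D/s$ for all $s>0$.*

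*Proof.* Mendel and Naor (2007, Lemma 3.1) show the following for the efficiently samplable partition of Calinescu, Karloff and Rabani. At scale $\Delta$ its parts have diameter at most $\Delta$, and for $D\le\Delta/8$ the ball $B(u,D)$ lies in one part with probability at least
$$\big(|B(u,\Delta/8)|/|B(u,\Delta)|\big)^{16D/\Delta}.$$

Draw such a partition for each power of $8$, from above the diameter of $U$ down to below its least positive distance. Order the points lexicographically by their parts, starting with the coarsest scale. If $\Delta$ is the largest scale that splits $S$, then $Z\le8\Delta$. Hence
$$\mathbb EZ\le64D+\sum_{\Delta\ge8D}8\Delta\cdot\frac{16D}{\Delta}\ln\frac{|B(u,\Delta)|}{|B(u,\Delta/8)|}\le64D+128D\ln n .$$

In the plane, use the depth-first order of a randomly shifted quadtree. We may assume that $s$ is less than the diameter of $U$. Choose the level whose side length lies in $(s/\sqrt8,\,s/\sqrt2]$. It splits $S$ with probability at most $2\sqrt8D/s\le6D/s$. Otherwise $H(S)$ lies in one cell and $Z\le s$. ∎

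In the plane, a dyadic decomposition of the range of $Z$ gives
$$\mathbb E\,\Phi\big((\max\{Z,D\}/\delta)^2\big)\le\sum_{j\ge0}O(2^{-j})\,\Phi\big((2^jD/\delta)^2\big)=O(D/\delta). \tag{8}$$
The last step holds because $\Phi(z^2)/z$ has a bounded sum along any geometric sequence of ratio $2$.

**Proof of Corollary 2.** Let $\chi(u)=\arg\min_iY_i/x_{ui}$, where the $Y_i$ are independent exponential variables of mean $1$. This lottery has marginals $x$ and satisfies $\Pr[\chi(u)\ne\chi(v)]\le\|x_u-x_v\|_1$ (Buchbinder, Naor and Schwartz, 2018).

To condition on $\chi(u)=i$, draw independent exponentials $Y$ and $Y'_j$ of mean $1$. Set $Y_i=x_{ui}Y$, and set $Y_j=x_{uj}Y+Y'_j$ for $j\ne i$. Theorem 1 now gives the first claim.

For the second, use the planar order of Lemma 11. Then $\lambda(H(S))\le(\max\{Z,D\}/\delta)^2$, and (8) applies. ∎

For $k$-center, we reconcile a partition that protects communities with a clustering that has the right sizes.

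**Lemma 12.** *Let $C_1,\dots,C_k$ be a clustering of radius $R$ with all $|C_i|\ge m$. Fix an order on $U$ and a partition of $U$ into pieces of diameter at most $\Delta$. One can sample in polynomial time a clustering with the same centers and sizes and with radius at most $8\Delta+15R$. It splits each set $S$ contained in a piece with probability at most $5(|H(S)|-1)/m$.*

*Proof.* We first merge the pieces into *regions*. Select a maximal family of clusters such that no piece meets two of them. Each selected cluster starts a region consisting of the pieces that meet it, and we call its center the *hub* of the region.

Any remaining piece meets some unselected cluster $C$. By maximality, another piece meets both $C$ and a selected cluster. Add the remaining piece to the region of that selected cluster. Every region now has at least $m$ points, all within $2\Delta+3R$ of its hub.

The integers $|Q\cap C_i|$ form a transportation plan from regions $Q$ to clusters. Each edge in its support joins a hub and a center at distance at most $2\Delta+4R$. Cancel cycles until the support is a forest, keeping the plan integral. Root each tree at a region.

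Call the children of a region a *family* of clusters. Each region supplies at most two families: its own children, and the family containing its parent.

Now redistribute the supplies within each family. Concatenate them on a line, with one interval for each supplying region. Cut the line into consecutive intervals whose lengths are the sizes of the family's clusters. This defines new quotas with the correct totals.

A supply interval contributes at most two positive quotas that are not entire clusters. Thus a region $Q$ has at most $4+|Q|/m\le5|Q|/m$ positive quotas. Each of them goes to a cluster within three forest edges of $Q$. The radius is therefore at most $(2\Delta+3R)+3(2\Delta+4R)=8\Delta+15R$.

Finally, arrange each region around a cycle, piece by piece, with each piece in the given order. Rotate the cycle uniformly and cut it into arcs according to the quotas. Each gap between consecutive points is cut with probability at most $5/m$. A set $S$ inside one piece spans at most $|H(S)|-1$ gaps. ∎

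**Proof of Theorem 4.** The ball $B(u,2R)$ contains a whole cluster, so either density hypothesis implies $\delta\le\max\{D,2R\}$. The probability bounds are trivial if $\delta\le D$. We may therefore assume $D/R\le2D/\delta$.

For (i), take as pieces the output of the algorithm of Brubach et al. (2020), run on the given clustering. They have diameter $O(R\log k)$ with high probability and split $S$ with probability $O(D/R)$. Apply Lemma 12 with the order of Lemma 11. The additional probability of a split is at most
$$5\,\mathbb E|H(S)|/m\le5\,\mathbb E\max\{Z,D\}/\delta=O(D\log n/\delta).$$

For (ii), take as pieces the cells of a randomly shifted grid of side $R$. They split $S$ with probability at most $2D/R$. With the planar order, the additional probability is at most $\mathbb E\min\{1,5(\max\{Z,D\}/\delta)^2\}$. This is $O(D/\delta)$ by (8), since $\min\{1,5z\}\le\Phi(z)$. ∎

## 4 Lower bounds

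We first show that leverage is needed whatever the shape of the network on the clusters.

**Lemma 13.** *For every connected graph $\Gamma$ on $[k]$, there are a lottery $\chi$ with $E=E(\Gamma)$ and a partition of $U$ into intervals $S_e$, none of which $\chi$ ever splits, with the following property. Every $\phi$ satisfying (a) and (b) of Theorem 1 has*
$$\sum_e\Pr[\phi\text{ splits }S_e]\ \ge\ k-1=\sum_e\lambda(S_e).$$

*Proof.* For each edge $e$ of $\Gamma$, take an interval $S_e$ of even size $n_e$. Choose the sizes so that no nontrivial combination with coefficients in $\{0,\pm1\}$ vanishes. Let $\chi$ send all of $S_e$ to a uniformly random endpoint of $e$. The expected loads are integers, so $\phi$ meets them exactly.

Suppose that, in some outcome of $\phi$, no interval crossing a given cut of $\Gamma$ is split. The load on one side of the cut then differs from its expectation by a sum of terms $\pm n_e/2$, which is nonzero. This is impossible. So the split intervals always form a connected spanning subgraph of $\Gamma$, which has at least $k-1$ edges. The equality is Lemma 5. ∎

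Thus $\Phi(z)$ cannot be replaced by a function smaller than $z$. If $\Gamma$ is a tree, every interval is always split, however small it is compared with the clusters.

Next we show that group quotas impose an additive loss even on communities of vanishing leverage.

**Lemma 14.** *For all even $s,N$ with $2\le s\le N$, there is a two-group instance with the following properties. The lottery $\chi$ splits no set. There are an interval of leverage at most $s/N$ and $N$ adjacent pairs of leverage at most $2/N$ each. Every lottery meeting the exact group quotas either splits the interval with probability more than $1/2$, or splits one of the pairs with probability at least $s/(4N)$.*

*Proof.* Take $s$ red points followed by $N$ red–blue pairs. Let $\chi$ send everyone to the same uniformly random one of two clusters. Each red point has leverage $1/(N+s)$, and each blue point has leverage $1/N$.

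Suppose the first $s$ points stay together. Their cluster then receives $(N-s)/2$ of the paired red points and $N/2$ blue points. So at least $s/2$ pairs are split. Averaging over the pairs proves the claim. ∎

Finally, the logarithm in Theorem 4(i) is necessary even when $k=2$ and the radius is unrestricted.

**Lemma 15.** *There are $n$-point metrics in which the density hypothesis of Theorem 4(i) holds at every point with $m=n/2$, $D=1$ and $\delta=\frac14\log_2n$, and in which every random bisection splits some pair at distance $1$ with probability $\Omega(1)$.*

*Proof.* Take the shortest-path metric of a large 3-regular expander. For $1\le s\le2\delta$, we have $|B(u,s)|\le3\sqrt n\le m/\delta$. For $s\ge2\delta$, we have $n\le ms/\delta$. Every bisection cuts a constant fraction of the edges, so some edge is cut with constant probability. ∎

## 5 Conclusion and future directions

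We showed that exact capacities can be imposed on any assignment lottery without changing anyone's assignment probabilities. The cost to a community is nearly proportional to the leverage of its hull. The same method handles demographic quotas, and a direct construction extends pairwise fairness and community preservation to capacitated $k$-center.

Several questions remain. We do not know whether the logarithmic factors in $\Phi$ can be removed. With group quotas, protecting intervals of leverage $z$ forces an additive loss of $\Omega(z)$ by Lemma 14, while Corollary 3 achieves about $\sqrt z$. Our bounds concern whether a community is split, and it would be useful to also recover the geometric tail of Brubach et al. (2020) for the number of fragments. Our clusters need not be geographically contiguous, which matters for redistricting. Finally, we have not optimized the constants or evaluated the algorithms experimentally.
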